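# Sharp Coverage Rates for Patchwork Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A patchwork copula is assembled from scaled base copulas on a grid with $n$ cells per side. Ghosh and Henderson showed that, for a common base copula and fixed dimension $d$, the covariance matrices that can be matched fill out the feasible set at a rate between $n^{-1}$ and $n^{-2}$. We determine the rate jointly in $n$ and $d\ge2$. The fraction by which the feasible set must be shrunk before chessboard copulas match all of it is, up to absolute constants, $\min\{1/n,\sqrt{d\log d}/n^2\}$. After a translation, the same holds for any common base copula. For fixed $d$, the unmatched fraction of the volume has order $n^{-2}$, and it is asymptotic to $d(d-1)/(2n^2)$ if and only if $d\le 9$.

## 1 Introduction

How fine must a grid be before a distribution built on it can reproduce a given rank correlation matrix? The question arises in simulation input modeling. Chessboard distributions (Ghosh and Henderson 2002) and the more general patchwork distributions (Ghosh and Henderson 2009) are fitted by a linear program with a variable for each of $n^d$ cells, so the level $n$ governs the cost of the method.

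Let $m=d(d-1)/2$. Ghosh and Henderson (2009, Theorem 4 and Corollary 1) proved that, with any common base copula, one can match every feasible covariance matrix at distance at least $2\sqrt m/n$ from the boundary of the feasible set. They also proved that the unmatched fraction of the volume lies between $(m+o(1))/n^2$ and $O(1/n)$. Their computations for $d=3,4$ pointed to the order $n^{-2}$. We know of no later improvement of these bounds.

The feasible set itself is now better understood. Every correlation matrix is a rank correlation matrix when $d\le9$ (Devroye and Letac 2015). This fails when $d\ge12$ (Wang et al. 2019), and indeed whenever $d\ge10$ (Wang and Zhang 2026). Second-order errors are also familiar in neighbouring problems. Mean-preserving rounding is the basis of dual quantization (Pagès and Wilbertz 2012), and martingale couplings cancel first-order errors in optimal transport (Eckstein and Nutz 2024). That idea yields the exponent $2$ in fixed dimension quickly. Most of our work concerns the dependence on $d$ and the exact constant.

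For a common base copula, we obtain:

1. the replacement of the distance $2\sqrt m/n$ by $\sqrt m/(3n^2)$;
2. matching upper and lower bounds, of order $\min\{1/n,\sqrt{d\log d}/n^2\}$, on the relative loss for every $n\ge 1$ and $d\ge2$; and
3. a proof that, for fixed $d$, the unmatched fraction of the volume is $(m+o(1))/n^2$ exactly when $d\le9$.

Section 2 sets up notation and duality. Sections 3, 4 and 5 prove the three results in order, and Section 6 concludes.

## 2 Patchwork Distributions

We take copulas to have uniform marginals on $[-1,1]$. This multiplies covariances by $4$ and does not affect relative statements. Throughout, $d\ge2$, $h=1/n$, $U$ is uniform on $[-1,1]$, and $|\cdot|$ is the Euclidean norm. For a random vector $V$, put
$$M(V)=(E[V_iV_j])_{i<j}\in\mathbb R^m .$$
The feasible set is $\Omega=\{M(X): X_i\sim U\text{ for all }i\}$. It is compact and convex, with the origin in its interior.

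Divide $[-1,1]$ into $n$ cells of length $2h$. A *grid vector* is a random vector $Y$ whose components are each uniform on the $n$ cell midpoints. Let $\Omega^n$ be the polytope of all $M(Y)$ with $Y$ a grid vector.

A *patchwork copula* is the law of $Y+hZ$, where the conditional law of $Z$ given the grid vector $Y$ is a copula, called the base copula of the cell. Since $E[Z\mid Y]=0$, we have $M(Y+hZ)=M(Y)+h^2M(Z)$. A common base copula with covariance $\Sigma^b$ therefore matches exactly the set
$$\Omega^n(\Sigma^b)=\Omega^n+h^2\Sigma^b. \tag{1}$$
Chessboard copulas use the independence copula as base, so they match $\Omega^n$.

We identify $A\in\mathbb R^m$ with a symmetric matrix with zero diagonal, and write $Q(x)=\sum_{i<j}a_{ij}x_ix_j$. The support functions of $\Omega$ and $\Omega^n$ are
$$H(A)=\max_X EQ(X),\qquad H_n(A)=\max_Y EQ(Y).$$
A maximizing $X$ is called *optimal*. The inclusion $\Omega^n+h^2\Omega\subseteq\Omega$ says that $H_n+h^2H\le H$, that is,
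$$\Omega^n\subseteq(1-h^2)\Omega. \tag{2}$$
This is a restatement of Ghosh and Henderson (2009, Theorem 4(a)); see also Wang and Zhang (2026, Proposition 5.1).

Our lower bounds rest on the next lemma. Let $\omega_n(t)$ be the distance from $t$ to the nearest cell endpoint.

**Lemma 1** *For every $A$ there are even, convex, Lipschitz functions $\psi_1,\dots,\psi_d$ on $[-1,1]$ such that*
$$\sum_i\psi_i(x_i)\ge Q(x)\ \text{ on }[-1,1]^d,\qquad \sum_iE\psi_i(U)=H(A). \tag{3}$$
*Every optimal $X$ satisfies $\sum_i\psi_i(X_i)=Q(X)$ and $\psi_i'(X_i)=(AX)_i$ almost surely. Moreover,*
$$H(A)-H_n(A)\ge\frac14\sum_i\int_{(-1,1)}\omega_n(t)^2\,d\psi_i'(t). \tag{4}$$

*Proof* By multi-marginal Kantorovich duality (Kellerer 1984), $H(A)$ is the infimum of $\sum_iE\psi_i(U)$ over bounded measurable functions satisfying the inequality in (3). Replace each $\psi_i$ in turn by the supremum, over the other coordinates, of $Q(x)-\sum_{j\ne i}\psi_j(x_j)$. This preserves the inequality and does not increase $\psi_i$. As $Q$ is affine in $x_i$, the new function is convex, with Lipschitz constant at most $\sum_j|a_{ij}|$.

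After adding constants that sum to zero, the Arzelà–Ascoli theorem gives a minimizer. Averaging $\psi_i(x)$ with $\psi_i(-x)$ makes it even.

For optimal $X$, the nonnegative variable $\sum_i\psi_i(X_i)-Q(X)$ has mean zero and so vanishes. Almost surely each $X_i$ is an interior point of differentiability of $\psi_i$, and the first-order condition gives $\psi_i'(X_i)=(AX)_i$.

Finally, $H_n(A)\le\sum_iE\psi_i(Y_i)$ for a grid vector $Y$. Each $\psi_i(x)$ is an affine function plus $\int(x-t)_+\,d\psi_i'(t)$. Integration over the cell containing $t$ gives $E(U-t)_+-E(Y_i-t)_+=\omega_n(t)^2/4$, and (4) follows. □

## 3 Modeling Power

We first identify a class of vectors that can be moved to the grid at no cost.

**Lemma 2** *If $X$ has uniform marginals and $|V_i|\le\min\{|X_i|,1-h\}$ almost surely for all $i$, then $M(V)\in\Omega^n$.*

*Proof* The case $n=1$ is trivial. Otherwise, multiply $V$ by one independent fair sign, which leaves $M(V)$ unchanged. Given $(X,V)$, replace the components independently by variables with values $\pm\min\{|X_i|,1-h\}$ and means $V_i$. By symmetry, each new component has the law of $U$ clipped to $[-1+h,1-h]$.

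Now round the components independently to a neighbouring midpoint, again preserving conditional means. An interior midpoint receives mass $h$. An end midpoint receives $h/2$ from clipping and $h/2$ from rounding. The result is a grid vector, and neither step changes $E[V_iV_j]$ for $i\ne j$. □

The amount removed by clipping satisfies
$$E(|U|-1+h)_+=h^2/2,\qquad E(|U|-1+h)_+^2=h^3/3. \tag{5}$$

**Theorem 1** *If $\Sigma+\frac43h^2[-1,1]^m\subseteq\Omega$, then $\Sigma\in\Omega^n(\Sigma^b)$ for every $\Sigma^b\in\Omega$.*

*Proof* By (5), clipping a vector with uniform marginals changes each entry of $M$ by at most $h^2$. Lemma 2 therefore gives $H_n(A)\ge H(A)-h^2\|A\|_1$, where $\|A\|_1=\sum_{i<j}|a_{ij}|$. The hypothesis gives $\langle A,\Sigma\rangle\le H(A)-\frac43h^2\|A\|_1$, and the entries of $\Sigma^b$ lie in $[-\frac13,\frac13]$. Hence $\langle A,\Sigma-h^2\Sigma^b\rangle\le H_n(A)$ for all $A$. Now use (1). □

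For marginals on $(0,1)$, Theorem 1 shows that distance $\sqrt m/(3n^2)$ from the boundary suffices.

## 4 Modeling Effort: Dependence on the Dimension

In high dimension $\Omega$ is thin in some directions, so absolute distances do not tell the whole story. We measure the loss by
$$\delta(n,d)=\min\{\delta\in[0,1]:(1-\delta)\Omega\subseteq\Omega^n\}=\max_{A\ne0}\frac{H(A)-H_n(A)}{H(A)}.$$
By (1), this is also the least $\delta$ with $(1-\delta)\Omega+h^2\Sigma^b\subseteq\Omega^n(\Sigma^b)$. Our main result determines its order.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $d\ge2$,*

$$\text{a)}\quad \delta(n,d)\le18\min\Big\{\frac1n,\frac{\sqrt{d\log d}}{n^2}\Big\},\qquad\qquad \text{b)}\quad \delta(n,d)\ge c\,\min\Big\{\frac1n,\frac{\sqrt{d\log d}}{n^2}\Big\}.$$

Thus both exponents left open by Ghosh and Henderson occur. The loss has order $1/n$ until $n$ reaches $\sqrt{d\log d}$, and it decays quadratically afterwards. Solving the two inequalities for $n$ gives the required grid size.

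**Corollary 1** *For $0<\alpha<1$ and $d\ge2$, the least $n$ at which chessboard copulas match all of $(1-\alpha)\Omega$ is within absolute constant factors of $\min\{\alpha^{-1},(d\log d)^{1/4}\alpha^{-1/2}\}$.*

*Remark 1* If the base copulas may vary with both the cell and the target, the matched set is $\Omega^n+h^2\Omega$. Its relative loss is exactly $\delta(n,d)-h^2$, so this freedom saves only $n^{-2}$.

The upper bound needs an estimate on the gradient of $Q$ where $Q$ is nonnegative. The proof adapts the random-sign argument of Nemirovski et al. (1999); see also Charikar and Wirth (2004).

**Lemma 3** *Let $G_i=\max\{|(Ax)_i|:x\in[-1,1]^d,\ Q(x)\ge0\}$ and $\beta=\sqrt{2d\log(2ed)}$. Then*
$$\sum_iG_i\le12\beta H(A),\qquad \|A\|_1\le3dH(A).$$

*Proof* The maximum $Q^*$ of $Q$ on the cube is attained at a vertex $x$. Taking $X=Ux$ shows that $Q^*\le3H(A)$.

Since $Q$ is even, we can choose $x^i$ in the cube with $Q(x^i)\ge0$ and $(Ax^i)_i=G_i$. Let $\sigma$ be a vector of independent fair signs, and put $y=\sum_i\sigma_ix^i$. Hoeffding's inequality gives $P(\|y\|_\infty^2>u)\le\min\{1,2de^{-u/(2d)}\}$, whence $E\|y\|_\infty^2\le\beta^2$. Also
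$$EQ(\sigma)=0,\qquad E[\sigma^{\mathsf T}Ay]=\sum_iG_i,\qquad EQ(y)=\sum_iQ(x^i)\ge0 .$$
By homogeneity,
$$\beta^{-1}\sum_iG_i\le EQ(\sigma+y/\beta)\le Q^*E\|\sigma+y/\beta\|_\infty^2\le4Q^*.$$

For the second claim, split the pairs $\{i,j\}$ into $d$ matchings according to $i+j \bmod d$. Fix one matching. Give each of its pairs an independent fair sign $x_i$, put $x_j=\operatorname{sign}(a_{ij})x_i$, and set the other coordinates to zero. Then $EQ(x)$ is the sum of $|a_{ij}|$ over the matching. Hence $\|A\|_1\le dQ^*$. □

*Proof of Theorem 2(a)* Lemma 2 applied to $(1-h)X$ gives $\delta\le1-(1-h)^2\le2h$. This settles the case $n\le\sqrt{d\log d}$.

Otherwise, let $X$ be optimal and put $V=X\mathbf 1\{Q(X)\ge0\}$. Then $EQ(V)\ge H(A)$ and $|(AV)_i|\le G_i$. Let $V-\xi$ be $V$ clipped to $[-1+h,1-h]^d$. By Lemma 2, (5) and the Cauchy–Schwarz inequality,
$$H_n(A)\ge E\big[Q(V)-\xi^{\mathsf T}AV+Q(\xi)\big]\ge H(A)-\frac{h^2}2\sum_iG_i-\frac{h^3}3\|A\|_1 .$$
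Lemma 3 now gives $\delta\le(6\beta+dh)h^2$. For $d\ge2$ and $n\ge\sqrt{d\log d}$, we have $6\beta\le16\sqrt{d\log d}$ and $dh\le2\sqrt{d\log d}$. □

For the lower bound we construct a bounded quadratic form in $O(N^2/\log N)$ variables whose optimal vectors always select one of $N$ alternatives. We then tune the form so that many alternatives have probability exactly $h$. This forces jumps in the $\psi_i'$ at the midpoint $1-h$, and (4) turns those jumps into a loss of order $Nh^2$.

Fix $\epsilon=10^{-3}$, $\rho=\epsilon^2/8$ and $C_1=4\rho^{-2}\log(2/\rho)$. Let $N$ be an even integer exceeding a sufficiently large absolute constant, and put
$$\gamma=N^{-1/20},\qquad J=\lceil N^{6/5}\rceil,\qquad L=\Big\lfloor\frac{\log N}{20C_1}\Big\rfloor .$$
In particular, we assume $4/L\le\epsilon$ and $2\gamma^{1/4}\le\epsilon$. Call $z\in\mathbb R^N$ *admissible* if
$$\langle z,u\rangle\le1+\epsilon\quad\text{for all }u\in[-1,1]^N\text{ with }|u|^2\le L .$$

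If $z$ is admissible, its $L$ largest absolute entries sum to at most $1+\epsilon$. The vector $z'$ of its remaining entries therefore has $\|z'\|_\infty\le2/L$. It also has $|z'|^2<4/L$, since otherwise $u=\sqrt L\,z'/|z'|$ would violate admissibility. Consequently, for weights $w_g\in[0,1]$,
$$|z|<2,\qquad \sum_gw_gz_g^2\le\max_gw_g|z_g|+3\epsilon. \tag{6}$$

The next lemma is a variant of known inclusions for random polytopes (Litvak et al. 2005; Mendelson 2019), which are related to the tail estimates of Montgomery-Smith (1990). We need a constant close to one and an averaged hypothesis, so we give a proof. Write $\phi(t)=(|t|-1)_+$.

**Lemma 4** *There is a matrix $B\in\{-1,0,1\}^{J\times N}$, with at most $2\rho N$ nonzero entries in each row, such that $z$ is admissible whenever*
$$\Phi(z):=J^{-1}\sum_j\phi((Bz)_j)\le\gamma .$$

*Proof* Let $b\in\mathbb R^N$ have independent entries, equal to $1$ and $-1$ with probability $\rho/2$ each and to $0$ otherwise. Take the rows $b^j$ of $B$ to be independent copies of $b$. Symmetrization and the contraction inequality for the 1-Lipschitz function $\phi$ (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give, with independent fair signs $\sigma_j$,
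$$E\sup_{|z|\le2}\big|\Phi(z)-E\phi(\langle b,z\rangle)\big|\le8E\Big|J^{-1}\sum_j\sigma_jb^j\Big|\le8\sqrt{N/J}\le8\gamma^2 .$$
With probability tending to one, the supremum is at most $\gamma$ and, by Hoeffding's inequality, the row condition holds. Fix such a $B$.

For $v\in[-1,1]$, define $f_v(t)=1+vt/\rho$ if $|v|\le\rho$, and $f_v(t)=(t^2+vt)/\rho$ otherwise. Then $f_v(b_1)\ge0$, $Ef_v(b_1)=1$ and $E[b_1f_v(b_1)]=v$. The fourth moment of $f_v(b_1)$ is at most $1+7v^2/\rho$ in the first case and $(2/\rho)^4$ in the second. In both cases it is at most $e^{C_1v^2}$.

Suppose that $|z|\le2$ and $\Phi(z)\le\gamma$. For $u\in[-1,1]^N$ with $|u|^2\le L$, put $f=\prod_gf_{u_g}(b_g)$ and $\zeta=\phi(\langle b,z\rangle)$. Then $Ef^4\le1/\gamma$, $E\zeta\le2\gamma$ and $E\zeta^2\le4$. By Hölder's inequality,
$$\langle z,u\rangle=E[f\langle b,z\rangle]\le1+E[f\zeta]\le1+(Ef^4)^{1/4}(E\zeta)^{1/2}(E\zeta^2)^{1/4}\le1+2\gamma^{1/4}.$$
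Thus $z$ is admissible, and $|z|<2$ by (6). The convex set $\{\Phi\le\gamma\}$ therefore contains $0$ and misses the sphere $|z|=2$. It must lie inside that sphere, so the argument covers all of its points. □

We now build the form. Give $\mathbb R^J$ the norm $\|y\|=|y|/\sqrt J$. If $\|Bz\|\le\gamma$, then $\Phi(z)\le\gamma$ and $|z|<2$. So $B$ is injective, and each $y$ has a unique decomposition $y=Bz+y^\perp$ with $y^\perp$ orthogonal to the range of $B$. The map $y\mapsto z$ is linear, and $\gamma z$ is admissible whenever $\|y\|\le1$. In particular, $|z|\le2\|y\|/\gamma$.

For weights $w\in[0.8,1]^N$, define a quadratic form in $(y,s)\in\mathbb R^J\times\mathbb R^N$ by
$$F_w(y,s)=\sum_gw_gz_g^2+\epsilon\Big(\langle z,s\rangle-\frac{|s|^2}L\Big)-5\gamma^{-4}\|y^\perp\|^2 .$$
Let all entries of $y$ and $s$ lie in $[-1,1]$. If $z/\lambda$ is admissible for some $\lambda>0$, then $\langle z,s\rangle\le2\lambda\max\{1,|s|/\sqrt L\}$, so the expression in parentheses is at most $\max\{2\lambda,\lambda^2\}$. There are two cases.

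- If $\|y^\perp\|>\gamma$, take $\lambda=1/\gamma$ to get $F_w\le(4+\epsilon-5)\gamma^{-2}<0$.
- If $\|y^\perp\|\le\gamma$, then $\phi((Bz)_j)\le|y_j^\perp|$ gives $\Phi(z)\le\gamma$. Hence $z$ is admissible, and $F_w\le\max_gw_g|z_g|+5\epsilon$ by (6).

To remove the diagonal we duplicate and average coordinates, a device also used by Wang and Zhang (2026, Proposition 4.1). Let each $y_j$ be the average of its own block of $k_1=\lceil9\gamma^{-4}/\epsilon\rceil$ variables $x_i$. Let each $s_g$ be the average of its own block of $k_2=\lceil N/L\rceil$ variables. The number of variables is
$$d_N=Jk_1+Nk_2\le C_2N^2/\log N \tag{7}$$
for an absolute constant $C_2$, because $Jk_1=O(N^{7/5})$.

Let $Q_w(x)$ be $F_w$ with all terms $x_i^2$ deleted, and let $A_w$ be its matrix. The coefficient of $y_j^2$ in $F_w$ has absolute value at most $9\gamma^{-4}/J$. The deleted coefficients therefore have total absolute value at most
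$$9\gamma^{-4}/k_1+\epsilon N/(Lk_2)\le2\epsilon .$$
So $|Q_w-F_w|\le2\epsilon$ on the cube, and there
$$Q_w(x)>2\epsilon\quad\Longrightarrow\quad z\text{ is admissible and }Q_w(x)\le\max_gw_g|z_g|+7\epsilon. \tag{8}$$
In particular, $H(A_w)\le2$.

**Lemma 5** *Let $\theta\in\{0.9,1\}$, and suppose that at least $N/4$ of the weights are at least $\theta$. If $X$ is optimal for $A_w$, then almost surely the corresponding vector $z$ has an index $I$ with*
$$|z_I|>0.8,\qquad |z_g|<0.2\ \text{ for }g\ne I,\qquad w_I>\theta-0.1 .$$

*Proof* Take the functions of Lemma 1. Put $q_0=\sum_i\psi_i(0)\ge Q_w(0)=0$ and $\tilde\psi_i=\psi_i-\psi_i(0)$. Each $\tilde\psi_i(t)$ is nonnegative and nondecreasing in $|t|$, so
$$\epsilon\sum_i\tilde\psi_i(1-\epsilon)\le\sum_iE\tilde\psi_i(U)=H(A_w)-q_0\le2 .$$

Let $x^g$ be constant on blocks, with $s=0$ and with $y$ equal to $1-\epsilon$ times column $g$ of $B$. Then $Q_w(x^g)\ge(1-\epsilon)^2w_g-2\epsilon\ge w_g-4\epsilon$. Each coordinate of $x^g$ is $0$ or $\pm(1-\epsilon)$. Among the indices $g$ with $w_g\ge\theta$, a given coordinate is nonzero for a fraction at most $8\rho=\epsilon^2$. Averaging (3) over these points gives
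$$\theta-4\epsilon\le q_0+\epsilon^2\sum_i\tilde\psi_i(1-\epsilon)\le q_0+2\epsilon .$$

Hence $Q_w(X)=\sum_i\psi_i(X_i)\ge q_0\ge\theta-6\epsilon$ almost surely. By (8), $z$ is admissible and $w_I|z_I|\ge\theta-13\epsilon\ge0.887$ for some $I$. The three claims follow from $w_I\le1$ and from $|z_I|+|z_g|\le1+\epsilon$ for $g\ne I$. □

*Proof of Theorem 2(b)* Suppose first that $n\ge N$ and $d=d_N$. Fix $w_g=0.9$ for $g>N/2$, and let the other weights vary in $[0.8,1]$. Lemma 5 then always applies with $\theta=0.9$. For an optimal $X$, put $\pi_g=P(I=g)$. This equals $E\chi(|z_g|)$, where $\chi:[0,\infty)\to[0,1]$ is continuous, vanishes on $[0,0.2]$, and equals one on $[0.8,\infty)$.

Let $\Pi(w)$ be the set of vectors $(\pi_g)_{g\le N/2}$ arising from optimal laws. It is nonempty and convex. It has closed graph in $w$, because the copulas form a weakly compact set and $EQ_w(X)$ is jointly continuous in $w$ and the law of $X$. Kakutani's (1941) theorem states that a correspondence from a compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. Apply it on $[0.8,1]^{N/2}\times[0,1]^{N/2}$ to
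$$(w,\pi)\mapsto\Big(\operatorname*{argmax}_{w'}\sum_{g\le N/2}w'_g(h-\pi_g)\Big)\times\Pi(w).$$
We obtain weights $w$ and an optimal $X$ such that, for $g\le N/2$,
$$\pi_g>h\ \Rightarrow\ w_g=0.8,\qquad \pi_g<h\ \Rightarrow\ w_g=1 .$$

Since $w_I>0.8$ almost surely, no such $g$ has $\pi_g>h$. Therefore $P(I>N/2)\ge1-Nh/2>0$. If $N/4$ or more weights were equal to $1$, Lemma 5 with $\theta=1$ would give $w_I>0.9$ almost surely, a contradiction. So $\pi_g=h$ for more than $N/4$ indices $g$.

Fix such a $g$, and let $x_i$ belong to the block of $s_g$. Then
$$(A_wx)_i=\frac{\epsilon}{k_2}\Big(z_g-\frac2L\big(s_g-x_i/k_2\big)\Big),\qquad |s_g-x_i/k_2|\le1 .$$
By Lemmas 1 and 5, $\psi_i'(|X_i|)=|(A_wX)_i|$ is at least $0.7\epsilon/k_2$ with probability $h$, and is at most $0.3\epsilon/k_2$ otherwise. Since $\psi_i'$ is nondecreasing and $|X_i|$ is uniform on $[0,1]$, the function $\psi_i'$ jumps by at least $0.4\epsilon/k_2$ at $1-h$. As $\omega_n(1-h)=h$, inequality (4) gives
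$$H(A_w)-H_n(A_w)\ge\frac14\cdot\frac{Nk_2}4\cdot h^2\cdot\frac{0.4\epsilon}{k_2}.$$
With $H(A_w)\le2$, this proves that
$$\delta(n,d_N)\ge\frac{\epsilon N}{80n^2}\qquad\text{for all }n\ge N. \tag{9}$$

For general $n$ and $d$, put $c_1=\min\{1,(4C_2)^{-1/2}\}$. Let $N$ be the largest even integer not exceeding $\min\{n,c_1\sqrt{d\log d}\}$. If $N$ is below the absolute threshold required above, then $\min\{n,\sqrt{d\log d}\}$ is bounded by an absolute constant, and the bound $\delta\ge h^2$ from (2) suffices.

Otherwise (7) gives $d_N\le d$. Indeed, $d_N\le N^4\le d$ if $N\le d^{1/4}$, while $d_N\le4C_2c_1^2d\le d$ if $N>d^{1/4}$. Padding $A_w$ with zeros extends (9) to dimension $d$, which completes the proof. □

## 5 Modeling Effort: The Unmatched Volume

We now fix $d$ and let $n\to\infty$. By (1), the unmatched fraction
$$\Delta_n=1-\frac{\operatorname{vol}\Omega^n(\Sigma^b)}{\operatorname{vol}\Omega}$$
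does not depend on the common base copula.

**Theorem 3** *a) If $2\le d\le9$, then $n^2\Delta_n\to m$.*

*b) If $d\ge10$, then $m<\liminf n^2\Delta_n\le\limsup n^2\Delta_n<\infty$.*

So the bound $\Delta_n\ge1-(1+n^{-2})^{-m}$ of Ghosh and Henderson (2009) is asymptotically exact precisely when $d\le9$.

Regard $\Sigma\in\mathbb R^m$ as a symmetric matrix with diagonal entries $1/3$, and let $\mathcal E\supseteq\Omega$ be the set of those that are positive semidefinite. We use the fact that $\Omega=\mathcal E$ if and only if $d\le9$ (Devroye and Letac 2015; Wang and Zhang 2026, Theorem 1.1). For $\Sigma\in\partial\Omega$, put
$$r_n(\Sigma)=\max\{r:r\Sigma\in\Omega^n\},\qquad r^{sd}(\Sigma)=\max\{r:r\Sigma\in\mathcal E\}.$$
Let $\nu$ be the law of the radial projection onto $\partial\Omega$ of a uniform point of $\Omega$. Then $\Delta_n=\int(1-r_n^m)\,d\nu$. By (2) and Theorem 2(a),
$$1\le n^2(1-r_n)\le18\sqrt{d\log d},\qquad n^2\Delta_n=m\int n^2(1-r_n)\,d\nu+o(1). \tag{10}$$

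*Proof of Theorem 3(b)* Fix $\Sigma\in\partial\Omega$ and choose $A$ with $\langle A,\Sigma\rangle=H(A)=1$. Then $1-r_n(\Sigma)\ge H(A)-H_n(A)$. Take the functions of Lemma 1 and an optimal $X$.

Each $\psi_i$ has a second-order Taylor expansion almost everywhere, with $\psi_i''$ the density of the absolutely continuous part of $d\psi_i'$. Almost surely $X$ is an interior minimizer of $\sum_i\psi_i-Q$, so $\operatorname{diag}(\psi_i''(X_i))-A$ is positive semidefinite. The same is then true of $D-A$, where $D=\operatorname{diag}(E\psi_i''(U))$. Let $S\in\mathcal E$ have off-diagonal part $r^{sd}(\Sigma)\Sigma$. Then
$$r^{sd}(\Sigma)=\tfrac12\operatorname{tr}(AS)\le\tfrac12\operatorname{tr}(DS)=\tfrac16\operatorname{tr}D .$$

The function $n^2\omega_n(t)^2$ is a fixed bounded periodic function of $n(t+1)$ with mean $1/3$. It therefore converges to $1/3$ when tested against integrable functions. By (4),
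$$\liminf n^2(1-r_n(\Sigma))\ge\frac1{12}\sum_i\int_{-1}^1\psi_i''(t)\,dt=\tfrac16\operatorname{tr}D\ge r^{sd}(\Sigma).$$
The function $r^{sd}\ge1$ is continuous. Since $\Omega\ne\mathcal E$, it exceeds $1$ on a nonempty open subset of $\partial\Omega$. Fatou's lemma and (10) finish the proof. □

For part (a) we must round a vector lying in a hyperplane while staying much closer to that hyperplane than the grid spacing. Call a unit vector $a$ *generic* if its entries are nonzero and $a_i/a_j$ is irrational for all $i\ne j$.

**Lemma 6** *Let $d\ge3$, let $a$ be generic, and let $X$ have uniform marginals with $a\cdot X=0$. Then there are grid vectors $Y=Y^{(n)}$ with*
$$M(Y)-M(X)=o(h),\qquad E(a\cdot Y)^2=o(h^2).$$

*Proof* Fix $\eta\in(0,1)$. Constants in $O(\cdot)$ may depend on $a$ and $\eta$. Extend the midpoints to the lattice $\Lambda=1-h+2h\mathbb Z$.

*Step 1: rounding.* The group $a\cdot\mathbb Z^d$ is dense in $\mathbb R$. Hence there is $R_0$, independent of $n$, with the following property. Every $p\in a^\perp$ is within distance $R_0h$ of a point $v\in\Lambda^d$ with $a\cdot v\in[0,\eta h]$, and also of one with $a\cdot v\in[-\eta h,0]$. To see this, start from a nearest lattice point and add $2hk$, with $k$ taken from a suitable fixed finite subset of $\mathbb Z^d$.

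Put $R=2R_0$. We claim that each $x\in a^\perp$ lies in the convex hull of
$$\{v\in\Lambda^d:|v-x|\le Rh,\ |a\cdot v|\le\eta h\}.$$
Consider any direction $u+\lambda a$ with $u\perp a$. Put $p=x-R_0hu/|u|$, or $p=x$ if $u=0$. Choose $v$ as above near $p$ with $\lambda\,a\cdot v\le0$. Then $(u+\lambda a)\cdot(v-x)\le0$, so no direction strictly separates $x$ from this finite set. This proves the claim.

Choosing the convex weights measurably gives a random $V\in\Lambda^d$ with
$$E[V\mid X]=X,\qquad |V-X|\le Rh,\qquad |a\cdot V|\le\eta h .$$

*Step 2: smoothing.* Choose an integer $K$ with $2K+1\ge R^2/\eta$. For each $i$, the group $\sum_{j\ne i}a_j\mathbb Z$ is dense, because $d\ge3$. So for each integer $k$ with $|k|\le K$ there is $\tau^i(k)\in\mathbb Z^d$ with $i$th entry $k$ and $|a\cdot\tau^i(k)|\le\eta/d$. We may take $\tau^i(-k)=-\tau^i(k)$.

Let $K_1,\dots,K_d$ be uniform on $\{-K,\dots,K\}$, independent of each other and of $(X,V)$. Put $T=\sum_i\tau^i(K_i)$ and $W=V+2hT$. Then $E[W\mid X]=X$ and $|W-X|=O(h)$, and
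$$M(W)-M(X)=O(h^2),\qquad |a\cdot W|\le3\eta h. \tag{11}$$

Fix $i$ and put $g(t)=E(V_i-t)_+-E(X_i-t)_+$. Given $X$, the corresponding conditional difference lies in $[0,Rh]$ and vanishes unless $|X_i-t|\le Rh$. Thus $0\le g\le R^2h^2$. At an interior cell endpoint $t$,
$$P(V_i>t)=\frac{1-t}2+\frac{g(t-h)-g(t+h)}{2h}.$$
Apply this at $t-2hT_i$ and average, which is legitimate for all but $O(1)$ endpoints near $\pm1$. We have $ET_i=0$, and $T_i$ is $K_i$ plus an independent variable. The sum over $K_i$ telescopes, leaving
$$\Big|P(W_i>t)-\frac{1-t}2\Big|\le\frac{R^2h}{2(2K+1)}\le\eta h. \tag{12}$$

*Step 3: correcting the marginals.* Couple each $W_i$ monotonically with a variable $Y_i$ that is uniform on the midpoints. By (12), each of the endpoints just considered separates $W_i$ from $Y_i$ with probability at most $\eta h<h$. Hence, for all but $O(1)$ midpoints $v$, we have $P(Y_i=v,\ W_i\ne v)\le2\eta h$, and $|W_i-v|\le2h$ on $\{Y_i=v\}$.

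The other midpoints have total probability $O(h)$. There $|W_i-Y_i|=O(h)$, because both quantile functions are within $O(h)$ of that of $U$. Therefore
$$E(W_i-Y_i)^2\le8\eta h^2+O(h^3).$$
Together with (11), this gives $|M(Y)-M(X)|\le C\sqrt\eta\,h$ and $E(a\cdot Y)^2\le C\eta h^2$ for large $n$, where $C$ depends only on $d$. Let $\eta$ tend to zero sufficiently slowly with $n$. □

*Proof of Theorem 3(a)* For $d=2$, the choices $Y_2=\pm Y_1$ give $\Omega^n=(1-h^2)\Omega$. So let $3\le d\le9$. Then $\Omega=\mathcal E$, and every $\Sigma\in\partial\Omega$ is singular.

We first show that, for $\nu$-almost every $\Sigma$, all unit null vectors are generic. A nongeneric unit vector lies on one of countably many spheres of dimension $d-2$. If $a$ has at least three nonzero entries, the $d$ equations $\Sigma a=0$ in the off-diagonal entries are independent, because $u_ia_j+u_ja_i=0$ for all $i<j$ forces $u=0$. Each sphere thus contributes a semialgebraic set of dimension at most $(d-2)+(m-d)=m-2$.

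If $a$ has exactly two nonzero entries, two rows of $\Sigma$ agree up to sign, which leaves dimension $m-(d-1)\le m-2$. A single nonzero entry is impossible. The cones over all these sets have zero volume, as required.

Fix a nonexceptional $\Sigma$ with unit null vector $a$. Its null space is one-dimensional, since otherwise some unit null vector would have a zero entry. The least eigenvalue is therefore analytic near $\Sigma$, with nonzero gradient $(2a_ia_j)_{i<j}$. So the outer unit normal $A$ of $\Omega$ at $\Sigma$ is proportional to $(-a_ia_j)_{i<j}$, and $\Omega$ contains a ball of some radius $\kappa>0$ tangent to $\partial\Omega$ at $\Sigma$.

Let $A_n$ be an outer unit normal of $\Omega^n$ at $r_n\Sigma$. The tangent ball and Theorem 2(a) give
$$\frac\kappa2|A_n-A|^2\le H(A_n)-\langle A_n,\Sigma\rangle=H(A_n)-H_n(A_n)-(1-r_n)\langle A_n,\Sigma\rangle=O(h^2).$$
Hence $A_n-A=O(h)$.

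Choose $X$ with uniform marginals and $M(X)=\Sigma$. Then $a\cdot X=0$ almost surely, and we take $Y$ from Lemma 6. Since $EY_i^2=(1-h^2)/3$, expanding $E(a\cdot Y)^2$ and $E(a\cdot X)^2$ gives
$$\langle A,M(Y)\rangle=\big(1-h^2-3E(a\cdot Y)^2\big)\langle A,\Sigma\rangle .$$
Also $\langle A_n-A,M(Y)-\Sigma\rangle=o(h^2)$. Because $M(Y)\in\Omega^n$, it follows that
$$(1-r_n)\langle A_n,\Sigma\rangle\le\langle A_n,\Sigma-M(Y)\rangle=h^2\langle A,\Sigma\rangle+o(h^2).$$
As $\langle A_n,\Sigma\rangle\to\langle A,\Sigma\rangle>0$, this and (10) give $n^2(1-r_n(\Sigma))\to1$. Bounded convergence in (10) completes the proof. □

## 6 Conclusions

With a common base copula and fixed dimension, patchwork distributions cover the feasible set at the rate $n^{-2}$ suggested by the computations of Ghosh and Henderson. When the dimension varies, the worst-case relative loss has order $\min\{1/n,\sqrt{d\log d}/n^2\}$. For $d\le9$, which includes the dimensions in which the linear program is practical, the unmatched fraction of the volume is asymptotic to $d(d-1)/(2n^2)$.

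The constant obtained in Theorem 2(b) is very small, so that bound identifies the order of growth and is not a numerical guide. We have also not determined whether $n^2\Delta_n$ converges when $d\ge10$.
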